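\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}[lemma]{Definition}
\newtheorem*{result}{Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Parallel Greedy Matching in Arbitrary Graphs:\\
Degree Stability, Running Time and a Caro--Wei-Type Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one round of the parallel greedy matching process, each unmatched vertex picks a random unmatched neighbour, and two vertices that pick each other are matched. We analyze this process until it stops, on arbitrary graphs. Our main result is that on every graph of minimum degree $\delta\ge2$, the expected number of matched vertices is at least
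\[
\Bigl(1-O\bigl(\sqrt{\log\delta/\delta}\bigr)\Bigr)\sum_{v}\min\Bigl\{1,\sum_{u\in N(v)}\frac1{\deg(u)}\Bigr\}.
\]
The error term is optimal up to a polylogarithmic factor. A truncated form of the bound shows that the process is asymptotically worst-case optimal for every degree distribution with large mean: over the graphs with that distribution, the worst-case expected fraction of matched vertices is asymptotic, as the mean tends to infinity, to the worst-case fraction covered by a \emph{maximum} matching.

\medskip
We also show that degree stability needs no structural assumption. On every $n$-vertex graph with degrees in $[\delta,\Delta]$, with high probability, the residual degrees after $t$ rounds lie between $\delta-t$ and $\max\{\Delta-t,0\}$ for all $t$, up to an error of $O(\sqrt{\Delta\log n}+\log n)$. In particular, the process stops within $\Delta+O(\sqrt{\Delta\log n}+\log n)$ rounds with high probability. For $\Delta\to\infty$ we determine the worst-case running time up to a factor $1+o(1)$; it is attained by disjoint cliques.
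\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}\label{sec:intro}

Greedy matching algorithms are usually judged either on random graphs or by their worst-case approximation ratio. The two verdicts are far apart. Simple greedy rules find almost maximum matchings in random graphs~\cite{KS81}, while natural randomized rules have approximation ratio $1/2+o(1)$~\cite{DF91,BP17}. Neither verdict says much about a particular irregular network.

For independent sets there is a third kind of guarantee. The Caro--Wei bound $\sum_v 1/(\deg(v)+1)$ holds in every graph, is achieved in expectation by the random greedy algorithm, and cannot be improved for any degree distribution, even by an optimal algorithm~\cite{Caro79,Wei81}. We prove that, for large degrees, a guarantee of this kind holds for one of the simplest parallel matching algorithms.

The algorithm repeats the randomized handshake of M\'etivier, Saheb and Zemmari~\cite{MSZ03}. All unmatched vertices simultaneously propose to a uniformly random unmatched neighbour, and mutual proposals become matching edges. Vishvajeet N and Teganahally Sridhara~\cite{NS26} recently studied this process on $\mathbb G(n,p)$ with $np=\Theta(\log^{1+\eps}n)$. Their main theorem says that all residual degrees remain of order $np$ for $\alpha np$ rounds, for a small constant $\alpha$, so that a constant fraction of the vertices is matched. They asked what happens at other densities, what happens in the later rounds, and whether the analysis extends to other locally sparse graphs.

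We follow the process to its end, and we assume neither randomness nor local sparsity.

\begin{result}[Informal]
Let $G$ be any $n$-vertex graph with minimum degree $\delta\ge2$ and maximum degree $\Delta$.
\begin{enumerate}
\item The expected number of matched vertices is at least $\bigl(1-O(\sqrt{\log\delta/\delta})\bigr)\Lambda(G)$, where
\[
\Lambda(G):=\sum_{v}\min\Bigl\{1,\sum_{u\in N(v)}\frac1{\deg(u)}\Bigr\}.
\]
\item If the average degree tends to infinity, the process achieves in expectation, up to a factor $1-o(1)$, the largest matched fraction that the degree distribution of $G$ guarantees for a maximum matching.
\item With high probability, for all $t$, every vertex that is unmatched after $t$ rounds has residual degree at least $\delta-t-O(\sqrt{\delta\log n})$. Unless it is isolated, its residual degree is at most $\Delta-t+O(\sqrt{\Delta\log n}+\log n)$.
\item With high probability, the process stops within $\Delta+O(\sqrt{\Delta\log n}+\log n)$ rounds. As $\Delta\to\infty$, disjoint cliques are asymptotically the slowest input.
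\end{enumerate}
\end{result}

The formal statements are Theorems~\ref{thm:size}, \ref{thm:distribution}, \ref{thm:stability} and~\ref{thm:time}, respectively. The inner sum in $\Lambda(G)$ is the expected number of proposals that $v$ receives in the first round. Thus a statistic of the first round bounds the outcome of the whole process.

For example, on every $d$-regular graph the expected fraction of unmatched vertices is $O(\sqrt{\log d/d})$, however large $n$ is. Proposition~\ref{prop:error} shows that the power of $d$ is correct. On every graph of large average degree, the expected number of matching edges is at least
\[
(1-o(1))\max\Bigl\{\frac{|E|}{\Delta},\ \frac{\delta n}{\delta+\Delta}\Bigr\}.
\]
Both expressions in the maximum equal the matching number of $K_{\delta,\Delta}$, and an arbitrary maximal matching can be smaller by a factor of almost two. These are guarantees in terms of degrees. We make no claim about the ratio to the maximum matching of the input graph itself.

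\subsection{Proof Overview}

Write $d(v)$ for the current degree of $v$. In the next round, $v$ expects to receive $\ell(v)=\sum_{u\in N(v)}1/d(u)$ proposals, is matched with probability $r(v)=\ell(v)/d(v)$, and expects to lose $L(v)=\sum_{u\in N(v)}r(u)$ neighbours.

\paragraph{Correlations within a round.}
The events that different vertices are matched depend on each other in a complicated way. The events for \emph{edges} do not: disjoint edges are independent, and intersecting edges exclude each other. Writing the degree loss as a sum over edges gives Poisson-type tail bounds on every graph.

\paragraph{Degree loss is an averaging operation.}
In a regular graph $L(v)=1$. In an irregular graph $L(v)$ can be tiny or huge, so following one vertex at a time is difficult. However, the vector $(d(v)-L(v))_v$ is the image of $(d(v)-1)_v$ under a doubly stochastic matrix. In expectation, a round subtracts one from all degrees and then averages them. By Jensen's inequality, $\sum_v e^{\theta d(v)}$ is then a supermartingale after a deterministic rescaling. Negative $\theta$ controls the minimum degree, and positive $\theta$ controls the maximum degree and the running time.

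\paragraph{From degrees to the size of the matching.}
Degree stability alone does not give our main bound. It is uninformative about the minimum degree when $\delta\ll\log n$, and in an irregular graph much of the matching may be built long after the first vertices become isolated. We use a different invariant. Every vertex $u$ sends a weight $h(u)$, initially $1/d(u)$, to each neighbour. Every vertex $v$ accepts a fixed fraction of what it receives, chosen so that it initially accepts $\min\{1,\ell(v)\}$. The total accepted weight starts at $\Lambda(G)$ and ends at zero. It therefore suffices to show that it drops by about one per matched vertex.

A matched vertex removes both what it sends and what it accepts, which may amount to two. To recover the factor two, we increase $h(u)$ in each round at the rate
\[
g(u)=\frac1{d(u)}\sum_{w\in N(u)}\min\Bigl\{\frac1{d(w)},\,r(w)\Bigr\}.
\]
The first term in the minimum gives $g(u)\le r(u)$, so the weight accepted by a vertex does not grow in expectation. The second gives $g(u)\le L(u)/d(u)$, so the weight sent by a vertex does not grow in expectation either. Changing the order of summation gives
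\[
\sum_u g(u)=\sum_v r(v)\min\{1,\ell(v)\}.
\]
If no vertex sends or accepts more than one, the right-hand side bounds the weight accepted by the vertices that get matched. The growth thus pays for one of the two losses.

\paragraph{Controlling the fluctuations.}
Some vertices will come to send or accept more than one, and we do not try to prevent this. The excess is bounded by a martingale whose variance is governed by the weights $h(u)$. A weight grows no faster than its owner's chance of survival decays, so most vertices are matched while their weight is small. Every error is charged to a matched vertex. This is why the final error is multiplicative and does not depend on $n$.

Our upper and lower bounds on this error differ by a power of $\log\delta$, which leaves one question open:

\medskip
\centerline{\emph{What is the exact order of the worst-case relative loss against $\Lambda(G)$?}}

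\subsection{Related Work}

A single round of handshakes was analyzed in~\cite{MSZ03}. Dietzfelbinger and Tamaki~\cite{DT05} showed that the complete graph minimizes the probability of at least one handshake among graphs of a given order without isolated vertices. Theorem~\ref{thm:time} is an asymptotic counterpart of this extremal property for the full process. The closest work is~\cite{NS26}, from which we take the notion of degree stability and much of the notation. It is observed there that a non-isolated vertex is matched with probability at least $1/\Delta$ in each round. This gives a running time of $O(\Delta\log n)$, the best earlier bound in terms of $n$ and $\Delta$ that we know of for this process. Other proposal rules are faster: that of Israeli and Itai~\cite{II86} takes $O(\log n)$ rounds.

Several other algorithms are known to find almost perfect matchings in regular graphs. For the sequential random greedy algorithm, see Gamarnik and Goldberg~\cite{GG10} for large degree and girth, and Bennett and Dudek~\cite{BD20} for degree $d\gg\log n$. Cohen and Wajc~\cite{CW18} gave an online algorithm with loss $O(\sqrt{\log d/d})$ on regular bipartite graphs. Khoury, Purohit, Schild and Wang~\cite{KPSW25} gave fast distributed algorithms for regular graphs. Latypov, Lenzen and Uitto~\cite{LLU26} analyze a different proposal rule on nearly regular graphs. They use negative association, and a window for the residual degrees whose width does not grow in expectation. Theorem~\ref{thm:stability} is similar in spirit, but allows any spread of degrees.

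As existence statements, our bounds are elementary. Sums of truncated loads such as $\Lambda(G)$ are values of fractional allocations, and they appear in local matching algorithms; see, for example, Cohen and Roghani~\cite{CR26}. The parameter in Theorem~\ref{thm:distribution} is, up to rounding, $n$ minus Pepper's annihilation number~\cite{Pepper04}. The threshold $\delta n/(\delta+\Delta)$ appears in the analysis of augmenting-path algorithms by Dani, Hayes and Pettie~\cite{DHP26}. Our contribution is that an unmodified greedy process attains these bounds.

Reweighting the survivors of a random step is a familiar device of the semi-random method. It is used, for instance, by Kahn~\cite{Kahn96} for fractional matchings and, with a cap on the weights, in Johansson's colouring argument (see~\cite{MR02}). There the weights steer the algorithm. Here the algorithm is fixed, and the weights exist only in the analysis.

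\subsection{Organization}

Sections~\ref{sec:process} and~\ref{sec:prelim} define the process and the notation. Section~\ref{sec:warmup} treats a single round. Section~\ref{sec:stability} proves degree stability and the bound on the running time. Section~\ref{sec:size} proves the main bound on the size of the matching, and can be read directly after Section~\ref{sec:warmup}. Section~\ref{sec:optimal} shows that this bound is optimal. The Appendix contains the martingale facts we use and the analysis of two extremal examples.

\section{The Parallel Greedy Matching Process}\label{sec:process}

The input is a finite simple graph $G=(V,E)$ with $n$ vertices and at least one edge. Set $U_0=V$ and $M_0=\emptyset$. Round $t\ge1$ consists of three steps.
\begin{enumerate}
\item Every $v\in U_{t-1}$ with a neighbour in $U_{t-1}$ proposes to one such neighbour, chosen uniformly and independently of all other choices.
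\item $M_t$ consists of $M_{t-1}$ and all edges whose endpoints proposed to each other.
\item $U_t$ is the set of vertices not covered by $M_t$.
\end{enumerate}
A vertex makes at most one proposal per round, so $M_t$ is a matching. The \emph{running time} $T$ is the first $t$ for which $U_t$ spans no edge. It is almost surely finite, because a remaining edge is matched with probability at least $n^{-2}$ in each round. The output is the maximal matching $M:=M_T$.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\delta$ and $\Delta$ for the minimum and maximum degree of $G$, and $x_+:=\max\{x,0\}$. Logarithms are natural.

\paragraph{Residual graphs.}
Let $G_t:=G[U_t]$. For $v\in U_t$, let $N_t(v)$ and $\deg_t(v)$ be its neighbourhood and degree in $G_t$. Let $W_t\subseteq U_t$ be the set of non-isolated vertices of $G_t$, and let $\calH_t$ be the $\sigma$-algebra generated by the first $t$ rounds.

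\begin{definition}[One-round rates]
For $v\in W_t$, define
\[
\ell_t(v):=\sum_{u\in N_t(v)}\frac1{\deg_t(u)},\qquad
r_t(v):=\frac{\ell_t(v)}{\deg_t(v)},\qquad
L_t(v):=\sum_{u\in N_t(v)}r_t(u).
\]
For $v\in U_t\setminus W_t$, all three quantities are zero.
\end{definition}

\paragraph{One-round convention.}
When we analyze round $t$, we condition on $\calH_{t-1}$ and omit the index $t-1$. Thus $U$, $W$, $N(v)$, $\ell(v)$, $r(v)$, $L(v)$ and $d(v):=\deg_{t-1}(v)$ describe the start of the round. Let $J_e$ and $I(v)$ indicate that the edge $e$ and the vertex $v$ are matched in this round, and let $X(v):=\sum_{u\in N(v)}I(u)$ be the degree loss. Then
\[
p_{uv}:=\E[J_{uv}]=\frac1{d(u)d(v)},\qquad \E[I(v)]=r(v),\qquad \E[X(v)]=L(v),
\]
and $\deg_t(v)=d(v)-X(v)$ if $v\in U_t$. For real $\theta$ we put
\[
\gamma(\theta):=\frac{1-e^{-2\theta}}2 .
\]

\section{Warmup: One Round is Concentrated on Every Graph}\label{sec:warmup}

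The first lemma is an instance of negative association~\cite{DR98}. We include a direct proof.

\begin{lemma}[Sums over matched edges]\label{lem:edges}
In any round, for all weights $c_e\ge0$ and all real $\theta$,
\[
\Var\Bigl(\sum_e c_eJ_e\Bigr)\le\sum_e c_e^2p_e,\qquad
\E\Bigl[e^{\theta\sum_e c_eJ_e}\Bigr]\le\exp\Bigl(\sum_e p_e\bigl(e^{\theta c_e}-1\bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
The variable $J_e$ depends only on the proposals of the endpoints of $e$, and $J_eJ_f=0$ for distinct intersecting edges $e,f$. Hence distinct indicators have nonpositive covariance, which gives the variance bound.

Let $a_e:=e^{\theta c_e}-1$, and for a set $F$ of edges let $Z_F:=\prod_{f\in F}(1+a_fJ_f)$. Take $e\notin F$, and let $F'$ consist of the edges of $F$ disjoint from $e$. Then $J_eZ_F=J_eZ_{F'}$, so
\[
\E[Z_{F\cup\{e\}}]=\E[Z_F]+a_ep_e\E[Z_{F'}].
\]
If $\theta\ge0$, then $a_e\ge0$ and $Z_{F'}\le Z_F$. If $\theta<0$, then $a_e\le0$ and $Z_{F'}\ge Z_F$. In both cases $\E[Z_{F\cup\{e\}}]\le(1+a_ep_e)\E[Z_F]\le e^{a_ep_e}\E[Z_F]$. Induction on $|F|$ completes the proof.
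\end{proof}

\begin{lemma}[Sums over matched vertices]\label{lem:vertices}
In any round, for all weights $x(u)\ge0$, all $v\in U$ and all real $\theta$,
\[
\Var\Bigl(\sum_u x(u)I(u)\Bigr)\le2\sum_u x(u)^2r(u),\qquad
\E\bigl[e^{-\theta X(v)}\bigr]\le e^{-\gamma(\theta)L(v)}.
\]
\end{lemma}

\begin{proof}
For the first bound, apply Lemma~\ref{lem:edges} with $c_{uw}=x(u)+x(w)$ and use $c_{uw}^2\le2x(u)^2+2x(w)^2$. For the second, take $c_e=|e\cap N(v)|\in\{0,1,2\}$, so that $X(v)=\sum_ec_eJ_e$ and $L(v)=\sum_ec_ep_e$. By convexity, $e^{-\theta c}-1\le-c\gamma(\theta)$ for $0\le c\le2$. Now apply Lemma~\ref{lem:edges} with $-\theta$.
\end{proof}

\section{Degree Stability via Doubly Stochastic Averaging}\label{sec:stability}

In this section we control all residual degrees at once, using one supermartingale for each of the two directions.

\subsection{Expected Degree-Loss Averages the Degrees}

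\begin{lemma}[Averaging]\label{lem:averaging}
In any round, let $\kappa\ge0$ satisfy $\kappa\, r(u)\le1$ for all $u\in W$. Then for every convex function $\psi:\mathbb R\to\mathbb R$,
\[
\sum_{v\in W}\psi\bigl(d(v)+\kappa(1-L(v))\bigr)\le\sum_{v\in W}\psi(d(v)).
\]
\end{lemma}

\begin{proof}
For $v,w\in W$, possibly equal, define
\[
S(v,w):=\frac1{d(v)d(w)}\sum_{u\in N(v)\cap N(w)}\frac1{d(u)}.
\]
This matrix is symmetric. Summing first over $w\in N(u)$ and then over $u\in N(v)$ gives
\[
\sum_wS(v,w)=\frac{L(v)}{d(v)},\qquad \sum_wS(v,w)d(w)=1.
\]
Since $L(v)/d(v)$ is an average of values $r(u)$, we have $\kappa L(v)/d(v)\le1$. Let $P$ be obtained from $\kappa S$ by adding $1-\kappa L(v)/d(v)$ to the diagonal entry at each $v$. Then $P$ is symmetric and nonnegative with row sums one, so it is doubly stochastic. Moreover,
\[
\sum_wP(v,w)d(w)=d(v)+\kappa(1-L(v)).
\]
Apply Jensen's inequality to each row and sum over the rows.
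\end{proof}

\subsection{An Exponential Supermartingale}

\begin{lemma}[One-step bound]\label{lem:step}
In any round, suppose that either $\theta>0$, or $-\frac12\le\theta<0$ and $d(v)\ge2$ for all $v\in W$. Then
\[
\E\Bigl[\sum_{v\in W}e^{\theta(d(v)-X(v))}\Bigr]\le e^{-\gamma(\theta)}\sum_{v\in W}e^{\theta d(v)}.
\]
\end{lemma}

\begin{proof}
Let $\kappa:=\gamma(\theta)/\theta$. We have $x/(1+x)\le1-e^{-x}\le x$ for $x\ge0$, and $x\le e^x-1\le x+x^2$ for $0\le x\le1$. Therefore
\begin{equation}\label{eq:kappa}
\frac1{1+2\theta}\le\kappa\le1\quad\text{if }\theta>0,\qquad
1\le\kappa\le1+2|\theta|\quad\text{if }-\tfrac12\le\theta<0.
\end{equation}
In the first case $r(u)\le1$. In the second case $\kappa\le2$ and $r(u)\le\frac12$, because $r(u)$ is an average of reciprocal degrees. So Lemma~\ref{lem:averaging} applies in both cases. By Lemma~\ref{lem:vertices}, the expectation in the statement is at most
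\[
\sum_{v\in W}e^{\theta d(v)-\gamma(\theta)L(v)}
=e^{-\gamma(\theta)}\sum_{v\in W}e^{\theta(d(v)+\kappa(1-L(v)))}.
\]
The claim follows from Lemma~\ref{lem:averaging} with $\psi(x)=e^{\theta x}$.
\end{proof}

\subsection{Degree Stability and Running Time on Every Graph}

\begin{theorem}[Degree stability on every graph]\label{thm:stability}
Let $G$ be any $n$-vertex graph with minimum degree $\delta$ and maximum degree $\Delta\ge1$. Let $0<\eps<1$ and $k:=\log(n/\eps)$. With probability at least $1-2\eps$, for all $t\ge0$ and all $v\in U_t$,
\[
\bigl(\sqrt\delta-\sqrt{2k}\bigr)_+^2-t\ \le\ \deg_t(v)\ \le\ \Bigl(\bigl(\sqrt\Delta+\sqrt{2k}\bigr)^2-t\Bigr)_+ .
\]
On this event, $T\le(\sqrt\Delta+\sqrt{2k})^2$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\theta:=\sqrt{k/(2\Delta)}$ and $\kappa:=\gamma(\theta)/\theta$. Since $W_t\subseteq W_{t-1}$, Lemma~\ref{lem:step} shows that
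\begin{equation}\label{eq:super}
\sum_{v\in W_t}e^{\theta\deg_t(v)+\gamma(\theta)t}
\end{equation}
is a supermartingale. Its initial value is at most $ne^{\theta\Delta}$. By Fact~\ref{fact:ville}, with probability at least $1-\eps$ we have $\deg_t(v)+\kappa t\le\Delta+k/\theta$ for all $t$ and all $v\in W_t$. By~\eqref{eq:kappa}, this implies
\[
\deg_t(v)+t\le(1+2\theta)\Bigl(\Delta+\frac k\theta\Bigr)=\bigl(\sqrt\Delta+\sqrt{2k}\bigr)^2.
\]
Taking $t=T-1$ and any $v\in W_{T-1}$ gives the bound on $T$.

\smallskip
\emph{Lower bound.} We may assume $\delta>2k$. Let $s:=\sqrt{k/(2\delta)}<\frac12$, $\theta:=-s$ and $\kappa:=\gamma(\theta)/\theta$. Let $\tau$ be the first $t$ at which some vertex of $U_t$ has residual degree at most one, with $\tau=\infty$ if there is none. For $t<\tau$ we have $U_t=W_t$. By Lemma~\ref{lem:step}, the process
\[
\sum_{v\in U_t}e^{-s(\deg_t(v)+\kappa t)},
\]
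stopped at $\tau$, is a supermartingale. Its initial value is at most $ne^{-s\delta}$. So with probability at least $1-\eps$ we have $\deg_t(v)+\kappa t\ge\delta-k/s>0$ for all $t\le\tau$ and all $v\in U_t$. By~\eqref{eq:kappa}, we have $\kappa\ge1$ and $1/\kappa\ge1-2s$, and hence
\begin{equation}\label{eq:lower}
\deg_t(v)+t\ge(1-2s)\Bigl(\delta-\frac ks\Bigr)=\bigl(\sqrt\delta-\sqrt{2k}\bigr)^2.
\end{equation}
If $\tau<\infty$, then~\eqref{eq:lower} at time $\tau$ gives $\tau+1\ge(\sqrt\delta-\sqrt{2k})^2$. Thus~\eqref{eq:lower} also holds for all $t>\tau$.
\end{proof}

In particular, if $\delta\gg\log n$ and $\alpha<1$ is any constant, then with high probability all residual degrees stay above $(1-\alpha-o(1))\delta$ for $\alpha\delta$ rounds. This contains the degree stability theorem of~\cite{NS26}.

Optimizing $\theta$ exactly gives the sharp running time. Let
\[
f(x):=\tfrac12(1-x+x\log x)\quad\text{for }0<x\le1,\qquad f(0):=\tfrac12.
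\]
This function is continuous and strictly decreasing, with $f(1)=0$. Let $t^*=t^*(n,\Delta)$ be the unique $t>\Delta$ with $tf(\Delta/t)=\log n$, that is,
\[
t^*-\Delta-\Delta\log(t^*/\Delta)=2\log n.
\]
Then $t^*\sim\Delta$ if $\Delta\gg\log n$, and $t^*\sim2\log n$ if $\Delta\ll\log n$.

\begin{theorem}[Worst-case running time]\label{thm:time}
\leavevmode
\begin{enumerate}
\item[(i)] For every $n$-vertex graph of maximum degree $\Delta\ge1$ and every integer $t>\Delta$,
\[
\Pr(T>t)\le n\,e^{-tf(\Delta/t)}.
\]
In particular, $\Pr\bigl(T>(1+\eps)t^*+1\bigr)\le n^{-\eps}$ for every $\eps>0$.
\item[(ii)] If $\Delta\to\infty$ and $G$ is a disjoint union of any number of copies of $K_{\Delta+1}$, then $T/t^*\to1$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
The process~\eqref{eq:super} is a supermartingale for every $\theta>0$, and it is at least $e^{\gamma(\theta)t}$ when $T>t$. By Markov's inequality, $\Pr(T>t)\le ne^{\theta\Delta-\gamma(\theta)t}$. The choice $e^{-2\theta}=\Delta/t$ makes the exponent equal to $-tf(\Delta/t)$. For $t=\lceil(1+\eps)t^*\rceil$ we have $tf(\Delta/t)\ge(1+\eps)t^*f(\Delta/t^*)=(1+\eps)\log n$. This proves (i) and the upper bound in (ii). The lower bound in (ii) is proved in Appendix~\ref{app:cliques}.
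\end{proof}

\section{Large Matchings via Reweighted Proposals}\label{sec:size}

We prove the main bound in a truncated form that needs no assumption on the minimum degree.

\begin{definition}[Truncated proposal load]
For a real number $K\ge1$, let
\[
\Lambda_K(G):=\sum_{v\in V}\min\Bigl\{1,\sum_{u\in N_0(v)}\frac1{\max\{\deg_0(u),K\}}\Bigr\},
\qquad \eta_K:=\sqrt{\frac{\log(eK)}K}.
\]
\end{definition}

Note that $\Lambda_K(G)=\Lambda(G)$ for $K\le\delta$, and that $\eta_K$ is decreasing in $K$. Until the statement of Theorem~\ref{thm:size}, we fix $K$, write $\eta:=\eta_K$, and assume $\eta\le1/20$.

\begin{definition}[Weights]
Let $h_0(u):=1/\max\{\deg_0(u),K\}$. In round $t$, define
\[
g(u):=\frac1{d(u)}\sum_{w\in N(u)}\min\Bigl\{\frac1{d(w)},\,r(w),\,\eta\Bigr\}
\]
for $u\in W$, and $g(u):=0$ for $u\in U\setminus W$. For all $u\in U_{t-1}$, set
\[
h_t(u):=\min\Bigl\{\eta,\ \frac{h_{t-1}(u)}{1-g(u)}\Bigr\}.
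\]
\end{definition}

Since $h_0(u)\le1/K\le\eta$, the weights are nondecreasing in $t$ and never exceed $\eta$. In round $t$ we write $h=h_{t-1}$ and $h'=h_t$. Both are determined by $\calH_{t-1}$.

\begin{definition}[Loads and potential]
Let $a(v):=1/\max\{1,\sum_{u\in N_0(v)}h_0(u)\}$. For $v\in U_t$, the \emph{in-load} and \emph{out-load} of $v$ are
\[
A_t(v):=a(v)\sum_{u\in N_t(v)}h_t(u),\qquad B_t(v):=h_t(v)\deg_t(v).
\]
The \emph{potential} is $\Phi_t:=\sum_{v\in U_t}A_t(v)$.
\end{definition}

All loads are initially at most one. Moreover $\Phi_0=\Lambda_K(G)$, and $\Phi_t=0$ for $t\ge T$.

We charge every error to a matched vertex, using the following notation. For a nonnegative adapted process $F_t(v)$, let
\begin{equation}\label{eq:bracket}
\tot F:=\E\Bigl[\sum_{t\ge1}\sum_{v\in U_{t-1}}r_{t-1}(v)F_{t-1}(v)\Bigr]
=\E\Bigl[\sum_{t\ge1}\sum_{v\in U_{t-1}\setminus U_t}F_{t-1}(v)\Bigr].
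\end{equation}
In the second expression each vertex contributes at most once, with its value just before it is matched. In particular, $m:=\tot1=2\E|M|$.

\subsection{The Potential Drops by About One per Matched Vertex}

\begin{lemma}[Properties of the growth rate]\label{lem:growth}
In any round, every $u\in U$ satisfies
\[
g(u)\le\eta,\qquad g(u)\le r(u),\qquad d(u)g(u)\le L(u),\qquad (1-r(u))h'(u)\le h(u).
\]
Moreover,
\begin{equation}\label{eq:identity}
\sum_{u\in W}g(u)=\sum_{v\in W}r(v)\min\{1,\ell(v),\eta d(v)\}.
\end{equation}
\end{lemma}

\begin{proof}
Each of the first three bounds follows by keeping one term of the minimum in the definition of $g$. The fourth follows from $h'\le h/(1-g)$ and $g\le r$. Changing the order of summation gives
\[
\sum_{u\in W}g(u)=\sum_{v\in W}\ell(v)\min\Bigl\{\frac1{d(v)},r(v),\eta\Bigr\},
\]
which is~\eqref{eq:identity} because $\ell(v)=r(v)d(v)$.
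\end{proof}

\begin{lemma}[Total drop of the potential]\label{lem:drop}
We have
\[
(1-\eta)\Lambda_K(G)\le m+\frac2\eta\tot h+\tot{(A-1)_+}+2\tot{(B-1)_+}.
\]
\end{lemma}

\begin{proof}
Consider round $t$. Define $\hat g(u)\in[0,g(u)]$ by $h'(u)=h(u)/(1-\hat g(u))$. If $\hat g(u)<g(u)$, then the cap is active, and $h(u)>\eta(1-g(u))\ge\eta/2$. So in all cases
\begin{equation}\label{eq:cap}
g(u)-\hat g(u)\le\frac2\eta\,r(u)h(u).
\end{equation}
The potential $\Phi_{t-1}$ is the sum of $a(v)h(u)$ over ordered pairs $(u,v)$ of adjacent vertices of $G_{t-1}$. Such a pair survives the round with probability at least $1-r(u)-r(v)$. Hence
\[
\Phi_{t-1}-\E[\Phi_t\mid\calH_{t-1}]\le\sum_{(u,v)}a(v)h(u)\,\frac{r(u)-\hat g(u)+r(v)}{1-\hat g(u)}.
\]
Since $\hat g(u)\le\min\{r(u),\eta\}$ and $a(v)\le1$, it follows that
\begin{equation}\label{eq:two}
(1-\eta)\bigl(\Phi_{t-1}-\E[\Phi_t\mid\calH_{t-1}]\bigr)
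\le\sum_{u\in W}B(u)\bigl(r(u)-\hat g(u)\bigr)+\sum_{v\in W}r(v)A(v).
\end{equation}

\emph{The out-loads.} By $B\le1+(B-1)_+$ and~\eqref{eq:cap},
\begin{equation}\label{eq:out}
B(u)\bigl(r(u)-\hat g(u)\bigr)\le r(u)-g(u)+\frac2\eta r(u)h(u)+r(u)(B(u)-1)_+.
\end{equation}

\emph{The in-loads.} Since $A(v)\le\eta d(v)$, we have
\[
A(v)\le\min\{1,\ell(v),\eta d(v)\}+\bigl(A(v)-\min\{1,\ell(v)\}\bigr)_+.
\]
If $\ell(v)\ge1$, the last term is $(A(v)-1)_+$. If $\ell(v)<1$, then $r(v)\le1/d(v)$, and the last term is
\[
(A(v)-\ell(v))_+\le\sum_{u\in N(v)}\Bigl(h(u)-\frac1{d(u)}\Bigr)_+=\sum_{u\in N(v)}\frac{(B(u)-1)_+}{d(u)}.
\]
In both cases,
\[
r(v)A(v)\le r(v)\min\{1,\ell(v),\eta d(v)\}+r(v)(A(v)-1)_++\sum_{u\in N(v)}p_{uv}(B(u)-1)_+.
\]
Sum over $v$, and use~\eqref{eq:identity} and $\sum_{v\in N(u)}p_{uv}=r(u)$. This gives
\begin{equation}\label{eq:in}
\sum_{v\in W}r(v)A(v)\le\sum_{u\in W}\Bigl(g(u)+r(u)(A(u)-1)_++r(u)(B(u)-1)_+\Bigr).
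\end{equation}

\emph{Conclusion.} The terms $g(u)$ in~\eqref{eq:out} and~\eqref{eq:in} cancel. So the right-hand side of~\eqref{eq:two} is at most
\[
\sum_{u\in W}r(u)\Bigl(1+\frac2\eta h(u)+(A(u)-1)_++2(B(u)-1)_+\Bigr).
\]
Take expectations and sum over $t$. The potential is bounded and almost surely eventually zero, so $\E[\Phi_t]\to0$. The left-hand sides of~\eqref{eq:two} therefore add up to $(1-\eta)\Phi_0$.
\end{proof}

\subsection{Vertices are Matched While Their Weights are Small}

\begin{lemma}[Weight at the time of matching]\label{lem:weights}
We have $\tot h\le\eta^2m$.
\end{lemma}

\begin{proof}
The function $\varphi(x):=x\log(e/x)$ is concave and increasing on $(0,1]$, and satisfies $x\varphi'(x)=\varphi(x)-x$. Fix a vertex $u$ and a round $t$ with $u\in U_{t-1}$, and omit the argument $u$. Lemma~\ref{lem:growth} gives $(1-r)(h'-h)\le rh$. By concavity,
\[
\E\bigl[\varphi(h')\one\{u\in U_t\}\mid\calH_{t-1}\bigr]=(1-r)\varphi(h')
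\le(1-r)\varphi(h)+rh\varphi'(h)=\varphi(h)-rh.
\]
Sum this over the rounds $t\le s$. Since $h_s(u)\ge h_0(u)$ whenever $u\in U_s$, we obtain
\begin{align*}
\E\Bigl[\sum_{t\le s}r_{t-1}(u)h_{t-1}(u)\one\{u\in U_{t-1}\}\Bigr]
&\le\varphi(h_0(u))-\E\bigl[\varphi(h_s(u))\one\{u\in U_s\}\bigr]\\
&\le\varphi(h_0(u))\Pr(u\notin U_s).
\end{align*}
Finally, $\varphi(h_0(u))\le\varphi(1/K)=\eta^2$. Let $s\to\infty$ and sum over $u$.
\end{proof}

\subsection{Bounding the Excess Loads}

\begin{lemma}[Excess load at the time of matching]\label{lem:loads}
Both $\tot{(A-1)_+^2}$ and $\tot{(B-1)_+^2}$ are at most $27\eta^2m$.
\end{lemma}

\begin{proof}
We bound the increments of each load by martingale differences. Consider round $t$. For $v\notin W$, put $D_t(v)=D'_t(v)=0$. Both loads of an isolated vertex are zero.

\smallskip
\emph{The in-loads.} For $v\in W$, let
\[
D_t(v):=a(v)\sum_{u\in N(v)}h'(u)\bigl(r(u)-I(u)\bigr).
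\]
This has conditional mean zero. If $v\in U_t$, then by Lemma~\ref{lem:growth},
\[
A_t(v)=a(v)\sum_{u\in N(v)}h'(u)(1-r(u))+D_t(v)\le A_{t-1}(v)+D_t(v).
\]
By Lemma~\ref{lem:vertices} and $h'\le h/(1-\eta)$,
\begin{equation}\label{eq:varA}
\sum_v\Var(D_t(v)\mid\calH_{t-1})\le2\sum_{u\in W}d(u)h'(u)^2r(u)\le\frac2{(1-\eta)^2}\sum_{u\in W}r(u)h(u)B(u).
\end{equation}

\emph{The out-loads.} Here we count only as much of the degree loss as is needed to offset the growth of the weight. For $v\in W$ we have $L(v)>0$. Let
\[
\lambda(v):=\frac{d(v)g(v)}{L(v)}\in[0,1],\qquad
D'_t(v):=\frac{h(v)\lambda(v)}{1-g(v)}\bigl(L(v)-X(v)\bigr).
\]
Again the conditional mean is zero. If $v\in U_t$, then
\[
B_t(v)=h'(v)\bigl(d(v)-X(v)\bigr)\le\frac{h(v)}{1-g(v)}\bigl(d(v)-\lambda(v)X(v)\bigr)=B_{t-1}(v)+D'_t(v).
\]
Lemma~\ref{lem:vertices} gives $\Var(X(v))\le2L(v)$, and $\lambda(v)^2L(v)\le d(v)g(v)\le d(v)r(v)$. Therefore
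\begin{equation}\label{eq:varB}
\sum_v\Var(D'_t(v)\mid\calH_{t-1})\le\frac2{(1-\eta)^2}\sum_{v\in W}r(v)h(v)B(v).
\end{equation}

\emph{Conclusion.} Since $A_0(v)\le1$, we have $(A_t(v)-1)_+\le\sup_s|\sum_{i\le s}D_i(v)|$ whenever $v\in U_t$. The same holds for $B$ and $D'$. Use the second expression in~\eqref{eq:bracket}, then Doob's inequality (Fact~\ref{fact:doob}), and then~\eqref{eq:varA} and~\eqref{eq:varB}. This gives
\[
Q:=\max\bigl\{\tot{(A-1)_+^2},\tot{(B-1)_+^2}\bigr\}\le\frac8{(1-\eta)^2}\tot{hB}\le10\tot{hB}.
\]
Now $B\le2+\frac14(B-1)_+^2$ and $h\le\eta$. With Lemma~\ref{lem:weights}, we get
\[
Q\le20\tot h+\frac{10\eta}4Q\le20\eta^2m+\frac Q4.
\]
All loads are at most $n$, so $Q$ is finite. Hence $Q\le\frac{80}3\eta^2m$.
\end{proof}

\subsection{Putting the Bounds Together}

\begin{theorem}[Caro--Wei-type bound for parallel greedy matching]\label{thm:size}
For every graph $G$ and every $K\ge1$,
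\[
2\,\E|M|\ge(1-20\eta_K)\,\Lambda_K(G).
\]
In particular, if $G$ has minimum degree $\delta\ge1$, then
\[
2\,\E|M|\ge\Bigl(1-20\sqrt{\frac{\log(e\delta)}\delta}\Bigr)\sum_{v\in V}\min\Bigl\{1,\sum_{u\in N_0(v)}\frac1{\deg_0(u)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The claim is trivial if $\eta=\eta_K>1/20$. Otherwise, the Cauchy--Schwarz inequality and Lemma~\ref{lem:loads} give
\[
\tot{(A-1)_+}\le\sqrt{\tot1\,\tot{(A-1)_+^2}}\le\sqrt{27}\,\eta m,
\]
and the same bound holds for $B$. By Lemmas~\ref{lem:drop} and~\ref{lem:weights},
\[
(1-\eta)\Lambda_K(G)\le\bigl(1+2\eta+3\sqrt{27}\,\eta\bigr)m\le(1+18\eta)m.
\]
Hence $m\ge(1-19\eta)\Lambda_K(G)$. The second statement is the case $K=\delta$.
\end{proof}

\section{Optimality for Degree Distributions with Large Mean}\label{sec:optimal}

The \emph{degree distribution} of a graph records the proportion of vertices of each degree. We first bound $\Lambda_K(G)/n$ in terms of this distribution alone.

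\begin{lemma}[Proposal load and degree deviation]\label{lem:deviation}
For every graph $G$ and every $K\ge1$,
\[
\Lambda_K(G)\ge\frac2K\Bigl(|E|-\sum_v(\deg_0(v)-K)_+\Bigr)=n-\frac1K\sum_v|\deg_0(v)-K|.
\]
\end{lemma}

\begin{proof}
Let $y(v):=1/\max\{\deg_0(v),K\}\le1/K$. The sum $\sum_{u\in N_0(v)}\min\{y(u),y(v)\}$ is at most $1$ and at most $\sum_{u\in N_0(v)}y(u)$. Thus
\[
\Lambda_K(G)\ge2\sum_{uv\in E}\min\{y(u),y(v)\}\ge2\sum_{uv\in E}\Bigl(y(u)+y(v)-\frac1K\Bigr)
=\frac2K\Bigl(\sum_v\min\{\deg_0(v),K\}-|E|\Bigr).
\]
Both forms in the statement follow from $\sum_v\deg_0(v)=2|E|$.
\end{proof}

For instance, in $\mathbb G(n,p)$ with $K=(n-1)p\ge1$ we have $\E|\deg_0(v)-K|\le\sqrt K$. So the process leaves $o(n)$ vertices unmatched in expectation whenever $np\to\infty$.

\begin{definition}[Degree bound]
Let $d_1\ge\dots\ge d_n$ be the degrees of $G$, and let $j$ be the least index with $d_1+\dots+d_j\ge|E|$. Define
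\[
\rho(G):=j-1+\frac{|E|-(d_1+\dots+d_{j-1})}{d_j}.
\]
\end{definition}

In words, the $\rho(G)$ largest degrees add up to half of the total degree, where the last one is counted fractionally. The ratio $\rho(G)/n$ depends only on the degree distribution. We have $\Delta\rho(G)\ge|E|\ge\delta(n-\rho(G))$, and hence
\[
\rho(G)\ge\frac{|E|}\Delta,\qquad \rho(G)\ge\frac{\delta n}{\delta+\Delta}.
\]

\begin{theorem}[Worst-case optimality given the degree distribution]\label{thm:distribution}
Let $G$ be an $n$-vertex graph with average degree $\bar d\ge2$.
\begin{enumerate}
\item[(i)] The process on $G$ satisfies $\E|M|\ge(1-20\eta_{\bar d/2})\,\rho(G)$.
\item[(ii)] There is a graph $G'$ with the same degree distribution as $G$ in which every matching has at most $\rho(G')=\frac{\rho(G)}n|V(G')|$ edges.
\end{enumerate}
Consequently, over all graphs with this degree distribution, the infimum of the expected fraction of vertices matched by the process is at least $1-20\eta_{\bar d/2}$ times the infimum of the fraction covered by a maximum matching.
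\end{theorem}

\begin{proof}
(i) Let $b:=d_j$. Since $\sum_i(d_i-b)_+=\sum_{i<j}(d_i-b)$, Lemma~\ref{lem:deviation} gives $\Lambda_b(G)\ge2\rho(G)$. By the minimality of $j$, we have $nb\ge d_j+\dots+d_n>|E|$, so $b\ge\bar d/2$. Apply Theorem~\ref{thm:size} with $K=b$.

(ii) Repeat each term of the degree sequence $b$ times. The number $b\rho(G)$ is an integer, and the $b\rho(G)$ largest terms add up to exactly half of the total. Pair the half-edges of these vertices arbitrarily with the half-edges of the others. This gives a bipartite multigraph with edge multiplicities at most $\Delta$ and with one side of size $b\rho(G)$. Replace each vertex $v$ by $\{v\}\times\mathbb Z_\Delta$. For $u$ on the first side and $v$ on the second, replace the $i$th edge between them by the edges joining $(u,x)$ to $(v,x+i)$ for $x\in\mathbb Z_\Delta$. The resulting graph $G'$ is simple and bipartite, has $\Delta bn$ vertices, and has the degree distribution of $G$. One of its sides has $\Delta b\rho(G)$ vertices, which bounds the size of every matching.

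The last statement follows from (ii), and from (i) applied to each graph with the given distribution.
\end{proof}

Thus the main terms in Theorems~\ref{thm:size} and~\ref{thm:distribution} cannot be increased by a constant factor. The error terms are also optimal up to a polylogarithmic factor. This holds already for regular graphs, where $\Lambda(G)=2\rho(G)=n$.

\begin{proposition}[A square-root loss is necessary]\label{prop:error}
There is a constant $c>0$ such that, for every sufficiently large even $d$, there is a $d$-regular bipartite graph on which the expected fraction of unmatched vertices is at least $c/(\sqrt d\,\log^2d)$.
\end{proposition}

The proof is given in Appendix~\ref{app:error}.

\appendix
\part*{Appendix}

\section{Martingale Facts}

The following results are standard; see~\cite[Chapters 2 and 3]{HH80}.

\begin{fact}[Ville's inequality]\label{fact:ville}
If $(S_t)_{t\ge0}$ is a nonnegative supermartingale and $x>0$, then $\Pr(\sup_tS_t\ge x)\le\E[S_0]/x$.
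\end{fact}

\begin{fact}[Doob's $L^2$ inequality]\label{fact:doob}
If $(D_t)_{t\ge1}$ are square-integrable martingale differences, then
$\E\bigl[\sup_s(\sum_{t\le s}D_t)^2\bigr]\le4\sum_t\E[D_t^2]$.
\end{fact}

\begin{fact}[Martingale central limit theorem]\label{fact:clt}
For each $d$, let $(\xi_{d,t})_t$ be a finite sequence of martingale differences. Suppose that, as $d\to\infty$, the sum of their conditional variances tends to $1$ in probability and $\sum_t\E[\xi_{d,t}^4]\to0$. Then $\sum_t\xi_{d,t}$ converges in distribution to a standard normal variable.
\end{fact}

\section{Disjoint Cliques are Asymptotically Slowest}\label{app:cliques}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:time}(ii)]
By passing to subsequences, we may assume that $\Delta/t^*\to x\in[0,1]$. Fix a small $\eps>0$.

\smallskip
\emph{Case $x=1$.} Follow a single clique, and stop when fewer than $1+1/\eps$ of its vertices remain. Before that, a clique with $s$ vertices loses $s/(s-1)\le1+\eps$ vertices per round in expectation, with variance at most $4$ by Lemma~\ref{lem:vertices}. So in $\lfloor(1-\eps)\Delta\rfloor$ rounds, the number of vertices lost by the stopped process is at most $(1-\eps^2)\Delta$ plus a mean-zero variable of variance at most $4\Delta$. By Chebyshev's inequality, with probability $1-o(1)$ at least $\eps^2\Delta/2$ vertices remain. In that case the process has not been stopped, and $T\ge(1-\eps)\Delta=(1-\eps-o(1))t^*$.

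\smallskip
\emph{Case $x<1$.} Here $\log n=(f(x)+o(1))t^*$ with $f(x)>0$, so $\Delta<t^*=O(\log n)$. We may assume that $x':=x/(1-\eps)<1$. Let $t:=\lfloor(1-\eps)t^*\rfloor$.

Let $Y_s$ be the number of edges matched in one round on $K_s$. Its $i$th factorial moment is
\[
\frac{s(s-1)\cdots(s-2i+1)}{2^i(s-1)^{2i}},
\]
which tends to $2^{-i}$ as $s\to\infty$. So $Y_s$ converges in distribution to $\Poi(1/2)$. Fix $\zeta>0$. There is $s_0\ge2$ such that
\[
\Pr(Y_s\le i)\ge e^{-\zeta}\Pr(\Poi(1/2)\le i)\qquad\text{for all }s\ge s_0\text{ and }i\ge0.
\]
Thus, while a clique has at least $s_0$ vertices, the numbers of edges matched in successive rounds can be dominated by independent variables that are $\Poi(1/2)$ with probability $e^{-\zeta}$ and infinite otherwise.

Let $i:=\lfloor(\Delta+1-s_0)/2\rfloor$, so that $2i/t\to x'$. Using $i!\le e\sqrt i\,(i/e)^i$, we see that a given clique still has at least $s_0$ vertices after $t$ rounds with probability at least
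\[
e^{-\zeta t}\Pr(\Poi(t/2)=i)\ge\frac{e^{-\zeta t-tf(2i/t)}}{e\sqrt i}=e^{-(\zeta+f(x')+o(1))t}.
\]
We have $tf(x')\le(1-\eps)t^*f(x)=(1-\eps+o(1))\log n$, and $t=O(\log n)$. For small $\zeta$ and large $n$, the probability is therefore at least $n^{-1+\eps/2}$. There are $n/(\Delta+1)=n^{1-o(1)}$ cliques, and they evolve independently. Hence $T>t$ with probability $1-o(1)$.
\end{proof}

\section{A Regular Graph with a Square-Root Loss}\label{app:error}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
All asymptotics are for $d\to\infty$.

\smallskip
\emph{The graph.} Let $j:=\lfloor d/\log^4d\rfloor$. One side $R$ consists of four sets $R_{i\sigma}$ of size $d/2$, for $i\in\{1,2\}$ and $\sigma\in\{+,-\}$. The other side consists of two sets $Q_1,Q_2$ of size $d-j$ and two sets $C_+,C_-$ of size $j$. Join $Q_i$ completely to $R_i:=R_{i+}\cup R_{i-}$, and join $C_\sigma$ completely to $R_{1\sigma}\cup R_{2\sigma}$. This graph is $d$-regular and has $4d$ vertices.

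Let $C:=C_+\cup C_-$, let $n_i(t)$ be the number of edges of $M_t$ between $C$ and $R_i$, and let $Z_t:=n_1(t)-n_2(t)$. Then $|R_i\cap U_t|-|Q_i\cap U_t|=j-n_i(t)$, and so
\[
|U_T|\ge|j-n_1(T)|+|j-n_2(T)|\ge|Z_T|.
\]
We show that $Z_T/\sqrt{2j}$ is asymptotically standard normal. This gives $\E|U_T|=\Omega(\sqrt j)$, which proves the proposition.

\smallskip
\emph{The degrees.} Put $q:=5\sqrt{d\log d}$, $s_t:=d-t$, $t_0:=\lfloor d-4q\rfloor$ and $\omega:=\log\log d$. Let $\tau$ be the smaller of $t_0$ and the first $t$ at which some $v\in U_t$ has $|\deg_t(v)-s_t|>q$. By Theorem~\ref{thm:stability} with $\eps=1/d$, we have $\tau=t_0$ with probability $1-o(1)$. For $t<\tau$ and $v\in U_t$, both $1/\deg_t(v)$ and $r_t(v)$ lie between $1/(s_t+q)$ and $1/(s_t-q)$. Hence both equal $1/s_t+O(q/s_t^2)$.

In particular, for any fixed vertex set $S$, the process $|S\cap U_t|/(s_t+q)$ stopped at $\tau$ is a supermartingale. For $S=R$ this gives
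\begin{equation}\label{eq:R}
\E\bigl[|R\cap U_t|\,\one\{t<\tau\}\bigr]\le3s_t\qquad\text{for }t\le t_0.
\end{equation}
For $S=C$, Fact~\ref{fact:ville} shows that with probability $1-o(1)$,
\begin{equation}\label{eq:C}
c_t:=|C\cap U_t|\le\frac{3\omega js_t}d\qquad\text{for all }t\le\tau.
\end{equation}
So with probability $1-o(1)$ we have $|Z_T-Z_\tau|\le c_\tau=O(\omega jq/d)=o(\sqrt j)$. It remains to study $Z_\tau$.

\smallskip
\emph{The drift.} Let $Y^\sigma_t:=|R_{1\sigma}\cap U_t|-|R_{2\sigma}\cap U_t|$, so that $Y_0^\sigma=0$. For $t<\tau$,
\[
\E[Y^\sigma_{t+1}\mid\calH_t]=\Bigl(1-\frac1{s_t}\Bigr)Y^\sigma_t+O\Bigl(\frac{|R\cap U_t|\,q}{s_t^2}\Bigr).
\]
Thus the increment of $Y_t^\sigma/s_t$ has conditional mean $O(|R\cap U_t|q/s_t^3)$. By Lemma~\ref{lem:vertices}, its conditional variance is $O(|R\cap U_t|/s_t^3)$. Summing both bounds with the help of~\eqref{eq:R}, we obtain, for $t\le t_0$,
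\begin{equation}\label{eq:Y}
\E\bigl[|Y_t^\sigma|\,\one\{t<\tau\}\bigr]\le s_t\cdot O\Bigl(\frac q{s_t}+\frac1{\sqrt{s_t}}\Bigr)=O(q).
\end{equation}

For $t<\tau$, a vertex of $C_\sigma\cap U_t$ is matched into $R_1$ and into $R_2$ with probabilities that differ by $O((|Y_t^\sigma|+q)/s_t^2)$. On the event~\eqref{eq:C}, therefore,
\[
\sum_{t<\tau}\bigl|\E[Z_{t+1}-Z_t\mid\calH_t]\bigr|\le O\Bigl(\frac{\omega j}d\Bigr)\sum_{t<\tau}\frac{|Y^+_t|+|Y^-_t|+q}{s_t}.
\]
By~\eqref{eq:Y}, the last sum has expectation $O(q\log d)$. By Markov's inequality, with probability $1-o(1)$ the total drift is
\[
O\Bigl(\frac{\omega^2jq\log d}d\Bigr)=O\Bigl(\frac{\omega^2\sqrt j}{\sqrt{\log d}}\Bigr)=o(\sqrt j).
\]

\emph{The fluctuations.} For $t<t_0$, let $\xi_t:=(Z_{t+1}-\E[Z_{t+1}\mid\calH_t])\one\{t<\tau\}$, and let $\mu_t:=\sum_{v\in C\cap U_t}r_t(v)$. For $t<\tau$, the increment $Z_{t+1}-Z_t$ is a sum of terms $\pm J_e$ over the residual edges $e$ at $C$, and the corresponding $p_e$ add up to $\mu_t$. Disjoint edges are independent and intersecting edges are exclusive. So the conditional variance of $\xi_t$ differs from $\mu_t$ by at most
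\[
\sum_{uv\text{ at }C}p_{uv}\bigl(r_t(u)+r_t(v)\bigr)=O(\mu_t/q).
\]

The sum $\sum_{t<\tau}\mu_t$ is the compensator of $2j-c_\tau$, the number of vertices of $C$ matched by time $\tau$. By Lemma~\ref{lem:vertices}, their difference has mean zero and variance at most $2\E[\sum_{t<\tau}\mu_t]\le4j$. Since $c_\tau=o(j)$ with probability $1-o(1)$, the sum of the conditional variances of the variables $\xi_t/\sqrt{2j}$ tends to $1$ in probability.

Finally, let $t<\tau$. If $C_\sigma\cap U_t$ is nonempty, then its vertices have a common residual neighbour, so $|C_\sigma\cap U_t|\le s_t+q$. Thus $\mu_t\le2(s_t+q)/(s_t-q)\le4$. By Lemma~\ref{lem:edges}, $\E[e^{c_t-c_{t+1}}\mid\calH_t]\le e^{4(e-1)}$. As $|\xi_t|\le c_t-c_{t+1}+4$, we get $\sum_t\E[\xi_t^4]=O(d)=o(j^2)$.

By Fact~\ref{fact:clt}, $\sum_t\xi_t/\sqrt{2j}$ is asymptotically standard normal. We have shown that $Z_T-\sum_t\xi_t=o(\sqrt j)$ with probability $1-o(1)$, so the same limit holds for $Z_T/\sqrt{2j}$.
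\end{proof}

\end{document}
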